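# TwinRank: The Regret of Online Ranking Scales with the Perimeter of the Click Table

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for online learning to rank usually depend only on click probabilities. Dependence between the clicks of one user is either assumed away or merely tolerated. We ask what this dependence is worth. We describe a user by the $L\times K$ binary table that records which item they would click in which position, and allow the entries to have any joint law. The regret turns out to be governed by the expected perimeter $\Gamma$ of the table under the best ordering of its rows, rather than by its size $KL$. We show that *(a)* a new algorithm, TwinRank, has regret $\tilde O(\sqrt{(\Gamma+K^4)n}+L^{3/2})$ without knowing $\Gamma$ or the ordering, *(b)* the rate $\sqrt{\Gamma n}$ is minimax optimal for large catalogues and long horizons, *(c)* the exponent $3/2$ cannot be improved, and *(d)* TopRank suffers regret $\Omega(\sqrt{KLn})$ even when $\Gamma=O(L)$. For several natural populations $\Gamma=O(L)$, and then learning a whole list costs no more, up to logarithms, than learning a single item.

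## 1 Introduction

In online learning to rank, a learner repeatedly shows $K$ out of $L$ items and observes which of them are clicked. Early work fixed a click model, such as the cascade model [3] or the position-based model [4]. Zoghi et al. [2] treated both with one algorithm. Lattimore, Kveton, Li and Szepesvári [1] then dropped the assumption that click probabilities factor into attractiveness and examination. Their algorithm, TopRank, has regret $\tilde O(\sqrt{K^3Ln})$ over $n$ rounds, and they proved a lower bound of $\Omega(\sqrt{KLn})$. When the click probability depends only on the item and its position, semi-bandit methods give $\tilde O(K\sqrt{Ln})$ [5, 6].

Our question comes from a feature of [1] that seems to have gone unexplored. The model places no restriction on the joint law of the clicks. Moreover, the analysis bounds the regret by a sum of terms $\sqrt{N_{ij}}$ over pairs of items, where $N_{ij}$ counts *disagreements*: comparisons in which exactly one of $i$ and $j$ was clicked. The proof then bounds disagreements by clicks, and the lower bound uses independent clicks. But a user tends to treat similar items in nearby positions alike. How much regret can a learner save by choosing which items to compare, and where, so that disagreements are rare?

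We answer this for users whose response to an item depends on the item and its position. Such a user is a random $L\times K$ binary table. Its perimeter $\Gamma$ is the expected number of neighbouring entries that differ, once the rows have been put in the best fixed order. For large catalogues and long horizons, the minimax regret is $\tilde\Theta(\sqrt{\Gamma n})$. The same click probabilities are compatible with perimeters from order $L$ to order $KL$. So the bound can be a factor $\sqrt K$ below $\sqrt{KLn}$, which no guarantee valid for all joint laws can achieve.

Dependence has been studied in combinatorial semi-bandits [7, 8, 9], where positive correlation is a cost. For example, the bound of Zhou et al. [9] increases with the covariances and is never below its value for independent arms. That pairing correlated observations reduces variance is classical. The closest work is by Saad, Blanchard and Verzelen [10], who identify a best arm from joint queries to arbitrary subsets. They observe that an arm may be eliminated fastest by comparing it with another suboptimal arm, and we use this idea. Small differences between losses [11] and tree-structured similarities between actions [12] have also been exploited in bandit problems. In ranking, only $K$ items can be observed together, positions contribute their own bias and noise, and the similarities must be discovered while regret is being counted.

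## 2 Online learning to rank

There are $L>K$ items. In round $t\in[n]$ the learner chooses a permutation $A_t$ of $[L]$, where $A_t(k)$ is the item in position $k$. Only the first $K$ positions are visible. The learner then observes a click indicator $C_{ti}\in\{0,1\}$ for each item $i$. With $v(a,k)$ the probability of a click in position $k$ of list $a$, the regret is
$$R_n=n\max_a\sum_{k=1}^K v(a,k)-\mathbb E\left[\sum_{t=1}^n\sum_{k=1}^K v(A_t,k)\right].$$
The learner knows $K$, $L$ and $n$. The notation $\tilde O$ hides powers of $\log(Ln)$.

## 3 Modeling assumptions

The first assumption says that a user can be described by a table.

**Assumption 1.** There are independent copies $Z_1,Z_2,\ldots$ of a random table $Z\in\{0,1\}^{L\times K}$ such that $C_{ti}=(Z_t)_{ik}$ when $A_t(k)=i$. We set $Z_{ik}=0$ for $k>K$.

The entries of $Z$ may have any joint law. Let $f(i,k)=\mathbb E[Z_{ik}]$, so that $v(a,k)=f(a(k),k)$. The second assumption says that the items have an order, which the learner does not know.

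**Assumption 2.** The items can be labelled so that $f(1,k)\ge\dots\ge f(L,k)$ for every $k$ and the list $(1,\ldots,L)$ is optimal.

Given Assumption 1, this follows from the assumptions of [1]. It restricts only the means, and $f$ need not factor. The document-based and position-based models are included. The cascade model is not, because there a click depends on the items above it.

Define the **perimeter** by $\Gamma=\Gamma_{\rm pos}+\Gamma_{\rm item}$, where
$$\Gamma_{\rm pos}=\sum_{i=1}^L\sum_{k=1}^K\mathbb P(Z_{ik}\ne Z_{i,k+1}),\qquad 
\Gamma_{\rm item}=\min_\pi\sum_{l=1}^{L-1}\sum_{k=1}^K\mathbb P(Z_{\pi(l)k}\neq Z_{\pi(l+1)k}).$$
The minimum is over permutations of the items. The minimizer puts similar items next to each other and may be unrelated to the order in Assumption 2. We always have $\Gamma\le 2KL$. Here are three examples.

* *Independent entries.* If the means are bounded away from $0$ and $1$, then $\Gamma=\Theta(KL)$.
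* *Threshold users.* Let $f$ satisfy Assumption 2 and be nonincreasing in $k$. Let $Z_{ik}=\mathbf 1\{\xi\le f(i,k)\}$ with a single uniform variable $\xi$. Every row and column changes value at most once, so $\Gamma\le L+K$.
* *Hidden tastes.* Let $Z_{ik}=\mathbf 1\{\langle u,x_i\rangle\ge b_k\}$, where the $x_i\in\mathbb R^p$ are fixed and $p\geq2$. The user's taste $u$ and thresholds $b_1\le\dots\le b_K$ are random. None of these is observed. Any $L$ points in $\mathbb R^p$ can be ordered so that every halfspace separates $O_p(L^{1-1/p})$ consecutive pairs [13]. Hence $\Gamma\le L+O_p(KL^{1-1/p})$, which is $O_p(L)$ when $L\ge K^p$. Assumption 2 holds, for instance, if $b_k$ is constant down to an independent scrolling depth and infinite below it.

## 4 Algorithm

Let $\lambda=\log(5L^2n^2)$ and $h=\lceil\log_2L\rceil\le\lambda$. TwinRank maintains a *head* $\mathcal H$ of accepted items and a *pool* $\mathcal P$ of undecided items. Write
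$$c=|\mathcal H|,\qquad s=K-c,\qquad q=\lceil s/2\rceil,\qquad m=|\mathcal P|.$$

The head fills positions $1,\ldots,c$ in every round, with one learner per position as in ranked bandits [14]. For $k=1,\ldots,c$ in turn, position $k$ takes the unused item of $\mathcal H$ that maximizes $\hat f(i,k)+\sqrt{\lambda/u_{ik}}$. Here $u_{ik}$ counts the earlier rounds in which this rule put $i$ in position $k$, and $\hat f(i,k)$ is the click rate in those rounds. The index is infinite when $u_{ik}=0$.

The pool fills the remaining positions. We divide $\mathcal I=\{c+1,\ldots,c+2q\}$ into $q$ *couples* of consecutive positions and write $k'$ for the partner of $k$. When $s$ is odd, the last couple contains the invisible position $K+1$. For a function $w$ on pairs of items and a tree $\mathcal S$, let $w(\mathcal S)$ be the sum of $w$ over the edges of $\mathcal S$.

---

**Algorithm 1: TwinRank.** Start with $\mathcal H=\emptyset$ and $\mathcal P=[L]$. For $T=1,2,4,\ldots$ run the following epoch, stopping when the horizon is reached.

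1. **Survey.** For $T$ rounds, fill $\mathcal I$ with distinct pool items chosen uniformly at random. Let $N_{ij}$ count the rounds in which $i$ and $j$ share a couple and exactly one of them is clicked. Set
$$\hat D(i,j)=\min\{2q,\ 2m(m-1)(N_{ij}+\lambda)/T\}.$$

2. **Build a tree.** List the pool in depth-first preorder of a minimum spanning tree for $\hat D$. Let $\mathcal T$ be the balanced binary tree on this list: the root is the middle item and the two halves are treated recursively. For each edge $e$ of $\mathcal T$, set
$$n_e=\big\lceil qT\max\{\hat D(e)/B,\ 1/L\}\big\rceil,\qquad\text{where } B=\hat D(\mathcal T)+2q^2.$$

3. **Compare.** Compare each edge $e$ exactly $n_e$ times. In each round, use a fixed rule to select a maximal set of at most $q$ disjoint unfinished edges. Assign them to distinct couples uniformly at random, orient each by a fair coin, and fill any spare positions from the pool.

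   Set $\hat\mu(\text{root})=0$. For a child $i$ of $j$, let $\hat\mu(i)-\hat\mu(j)$ be $2q$ times the average of $C_{ti}-C_{tj}$ over the comparisons of that edge.

4. **Shuffle.** Let $\mathcal Q$ be the $s$ items with the largest $\hat\mu$, and let $j^\circ$ minimize $\hat\mu$ on $\mathcal Q$. For $T$ rounds, show $\mathcal Q$ in positions $c+1,\ldots,K$ in uniformly random order. Let $\tilde\mu(i)$ be $s$ times the click rate of $i\in\mathcal Q$ in these rounds.

5. **Update.** Set
$$\varepsilon=h\big(2\sqrt{\lambda B/T}+3L\lambda/T\big),\qquad \eta=s\sqrt{\lambda/T}.$$
Among the numbers $\tilde\mu(j^\circ)+2\varepsilon+(2l-1)\eta$ with $l\in[s]$, choose $\theta$ such that $(\theta-\eta,\theta+\eta]$ contains no value of $\tilde\mu$.
   * Move every $i\in\mathcal Q$ with $\tilde\mu(i)>\theta$ to the head.
   * Discard every pool item with $\hat\mu(i)<\hat\mu(j^\circ)-2\varepsilon$.
   * If now $|\mathcal H|+|\mathcal P|=K$, move the pool to the head and use only the head rule from then on.

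---

**Remark 1.** The algorithm is well defined for every sequence of clicks. The $s$ intervals in Step 5 are disjoint and none contains $\tilde\mu(j^\circ)$, so one of them is free of values of $\tilde\mu$. No item of $\mathcal Q$ is discarded, and $\tilde\mu(j^\circ)<\theta$. Hence every epoch starts with $s\ge1$ and $m\ge s+1\ge 2q$.

**Illustration.** Suppose $K=4$ and the head has one item, so the couples are $\{2,3\}$ and $\{4,5\}$. If Step 2 lists the pool as $(8,3,6,2,7,4,5)$, then the root is $2$ and its children are $3$ and $4$. Their children are $8,6$ and $7,5$ respectively. One round might compare $\{8,3\}$ and $\{4,5\}$. Step 3 never compares item $8$ with item $2$. If users rarely distinguish $8$ from $3$, then a few comparisons tie $8$ to $3$, and it inherits what is learned about $3$.

## 5 Regret analysis

**Theorem 1.** *Under Assumptions 1 and 2, the regret of TwinRank satisfies*
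$$R_n=O\left(\lambda^2\sqrt{(\Gamma+K^4)\,n}+\lambda^{7/2}L^{3/2}\right),$$
*where the implied constant is universal.*

In particular, if $\Gamma=O(L)$, $L\ge K^4$ and $n\ge L^2$, then $R_n=\tilde O(\sqrt{Ln})$. This is the rate of an ordinary bandit with $L$ arms.

The proof has two parts: *(a)* the survey finds a shallow tree whose edges have total disagreement $\tilde O(\Gamma)$, up to a term that vanishes with $T$, and *(b)* the resulting estimates leave a pool so homogeneous that the next epoch can arrange it in any way at small cost.

Label the items as in Assumption 2. For a given epoch define
$$\mu(i)=\sum_{k=c+1}^K f(i,k),\qquad D(i,j)=\sum_{k\in\mathcal I}\mathbb P(Z_{ik}\ne Z_{jk'}),\qquad d(i,j)=\sum_{k\in\mathcal I}\mathbb P(Z_{ik}\ne Z_{jk}).$$
The score $\mu$ is nonincreasing in $i$. The function $D$ is symmetric and at most $2q$, and $d$ is a pseudometric. The learner never sees two items in the same position at once, so it works with $D$ in place of $d$.

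**Lemma 1.** *(a) For a comparison of $\{i,j\}$ in Step 3, the variable $Y=2q(C_{ti}-C_{tj})$ has mean $\mu(i)-\mu(j)$ and second moment $2qD(i,j)$.*

*(b) Every spanning tree $\mathcal S$ of the pool satisfies $|D(\mathcal S)-d(\mathcal S)|\le2\Gamma_{\rm pos}$.*

*Proof.* Item $i$ occupies a uniformly random position $k\in\mathcal I$, and item $j$ occupies $k'$, which is also uniform. Since $|\mathcal I|=2q$, this gives (a). By the triangle inequality,
$$|D(i,j)-d(i,j)|\le\sum_{k\in\mathcal I}\mathbb P(Z_{jk}\ne Z_{jk'})\le 2\sum_{k=1}^K\mathbb P(Z_{jk}\ne Z_{j,k+1}).$$
Root $\mathcal S$ and apply this to each edge with $j$ the child. Every item is a child at most once, which gives (b). ∎

Let $F$ be the failure event that one of the following is violated, either in a completed step or by the head statistics in some round:
$$D(i,j)\le\hat D(i,j)\le 4D(i,j)+4L^2\lambda/T\qquad\text{for distinct } i,j\in\mathcal P,\tag{1}$$
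$$|\hat\mu(i)-\mu(i)+\mu(\text{root})|\le\varepsilon\qquad\text{for } i\in\mathcal P,\tag{2}$$
$$|\tilde\mu(i)-\mu(i)|\le\eta\qquad\text{for } i\in\mathcal Q,\tag{3}$$
$$|\hat f(i,k)-f(i,k)|\le\sqrt{\lambda/u_{ik}}\qquad\text{when } u_{ik}\ge1.\tag{4}$$

**Lemma 2.** $\mathbb P(F)\le 1/n$.

*Proof.* Condition on the history before the step in question. Each statistic below receives at most one observation per round, so dependence within a round plays no role.

The count $N_{ij}$ is binomial with mean $\nu=TD(i,j)/(m(m-1))$. We have $\mathbb E e^{N_{ij}}\le e^{2\nu}$ and $\mathbb E e^{-N_{ij}}\le e^{-\nu/2}$. By Markov's inequality, with probability at least $1-2e^{-\lambda}$,
$$\nu/2-\lambda\le N_{ij}\le2\nu+\lambda.$$
Together with $D\le 2q$, this gives (1) for the pair.

The schedule of Step 3 is fixed before the step starts. So the $n_e$ observations of $Y$ on an edge $e$ are i.i.d., with $|Y-\mathbb EY|\le4q$. Suppose that (1) holds. By Lemma 1(a) and Bernstein's inequality, with probability at least $1-2e^{-\lambda}$ the error of their average is at most
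$$\sqrt{\frac{4q\hat D(e)\lambda}{n_e}}+\frac{8q\lambda}{3n_e}\le2\sqrt{\frac{\lambda B}{T}}+\frac{3L\lambda}{T}=\frac\varepsilon h.$$
Every item is within $h$ edges of the root, so these bounds imply (2).

By Hoeffding's inequality, (3) fails for a given item with probability at most $2e^{-2\lambda}$. The same holds for (4), for a given item, position and value of $u_{ik}$.

At most $n$ epochs start, and each contributes at most $(L^2+4L)e^{-\lambda}\le 3L^2e^{-\lambda}$. The head contributes at most $2L^2ne^{-\lambda}$. The total is at most $5L^2ne^{-\lambda}=1/n$. ∎

The perimeter enters in the next lemma. Its proof uses two standard devices: shortcutting a spanning tree to a path [15], and trading a logarithmic factor in weight for logarithmic depth (see [16]).

**Lemma 3.** *If (1) holds, then $B\le88h\Gamma+36h\lambda L^3/T+2K^2$.*

*Proof.* Let $\kappa=4\lambda L^3/T$. By (1) and Lemma 1(b), every spanning tree $\mathcal S$ of the pool satisfies
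$$d(\mathcal S)-2\Gamma_{\rm pos}\le\hat D(\mathcal S)\le4d(\mathcal S)+8\Gamma_{\rm pos}+\kappa.\tag{5}$$
Take the ordering that attains $\Gamma_{\rm item}$ and delete the items outside the pool. By the triangle inequality, the resulting path $\mathcal S_0$ has $d(\mathcal S_0)\le\Gamma_{\rm item}$. Hence the minimum spanning tree $\mathcal M$ of Step 2 satisfies
$$d(\mathcal M)\le\hat D(\mathcal M)+2\Gamma_{\rm pos}\le\hat D(\mathcal S_0)+2\Gamma_{\rm pos}\le10\Gamma+\kappa.$$
A depth-first traversal crosses each edge twice, so the preorder list, viewed as a path, has $d$-length at most $2d(\mathcal M)$.

The edges of $\mathcal T$ between two given consecutive depths span non-overlapping stretches of this path. Their total $d$-length is therefore also at most $2d(\mathcal M)$. Summing over depths gives $d(\mathcal T)\le2h(10\Gamma+\kappa)$. By (5), $\hat D(\mathcal T)\le88h\Gamma+9h\kappa$. Finally, $q\le K$. ∎

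**Lemma 4.** *An epoch lasts at most $9T+L/q$ rounds.*

*Proof.* Since $q\hat D(e)\le2q^2\le B$ and $q\le L$, every $n_e$ is at most $T$. Also $\sum_en_e\le2qT+L$. So at most $2T+L/q$ rounds of Step 3 compare $q$ edges.

Let $e$ be an edge compared in the last round of the step. In any round that compares fewer than $q$ edges, maximality forces the selection of $e$ or of an edge meeting it. Degrees in $\mathcal T$ are at most three, so there are at most five such edges and at most $5T$ such rounds. Steps 1 and 4 add $2T$ rounds. ∎

**Lemma 5.** *On $F^c$, at all times $\mathcal H=[c]$ and $\{c+1,\ldots,K\}\subseteq\mathcal P$. Furthermore, the scores $\mu$ in an epoch of any two items that remain in the pool after that epoch differ by at most*
$$W_T=6\varepsilon+2s\eta.$$

*Proof.* The first claim holds initially. Suppose it holds at the start of an epoch.

By (3) and the choice of $\theta$, the items of $\mathcal Q$ with $\tilde\mu(i)>\theta$ have $\mu(i)>\theta$, and the other items of $\mathcal Q$ have $\mu(i)\le\theta$. For $i\in\mathcal P\setminus\mathcal Q$, (2) and (3) give
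$$\mu(i)\le\mu(j^\circ)+2\varepsilon\le\tilde\mu(j^\circ)+\eta+2\varepsilon\le\theta.$$
The accepted set is therefore $\{i\in\mathcal P:\mu(i)>\theta\}$. It has fewer than $s$ elements and $\mu$ is nonincreasing, so it is an initial segment of $c+1,\ldots,K$.

By (2), a discarded item has a strictly smaller score than each of the $s$ items in $\mathcal Q$. It is therefore not among $c+1,\ldots,K$. If exactly $K$ items remain in the head and pool, they are $1,\ldots,K$. This proves the first claim.

For the second, (2) and (3) show that every item remaining in the pool satisfies
$$\mu(j^\circ)-4\varepsilon\le\mu(i)\le\theta\le\mu(j^\circ)+2\varepsilon+2s\eta.\qquad∎$$

*Proof of Theorem 1.* The regret is the expectation of
$$\sum_{t=1}^n\sum_{k=1}^K\big(f(k,k)-f(A_t(k),k)\big).$$
By Lemma 2, the event $F$ contributes at most $K$. We bound the sum on $F^c$, treating the head and the pool separately.

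When the head fills position $k$, one of the items $1,\ldots,k$ is unused. By Lemma 5 it belongs to the head, and by (4) its index is at least $f(k,k)$. So the chosen item $i$ satisfies
$$f(k,k)-f(i,k)\le\min\{1,2\sqrt{\lambda/u_{ik}}\}.$$
A pair $(i,k)$ that is used $u$ times thus contributes at most $5\sqrt{\lambda u}$. There are at most $K^2$ pairs and $Kn$ uses. By Cauchy–Schwarz, the head contributes at most $5\sqrt{\lambda K^3n}$.

Now consider the pool in the epoch with parameter $T$, and let $j=\max\mathcal P$. However the pool is arranged, its contribution in one round is at most
$$\sum_{k=c+1}^K\big(f(c+1,k)-f(j,k)\big).\tag{6}$$
This is at most $s\le 2q$. For $T\ge2$, extend the sum to all visible positions held by the pool in the previous epoch. The added terms are nonnegative by Assumption 2. Both $c+1$ and $j$ remained in the pool after that epoch, so Lemma 5 bounds (6) by $W_{T/2}$.

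By Lemma 4, the epoch therefore contributes at most $9TW_{T/2}+2L$. The first epoch contributes at most $9K+2L$. By Lemma 3 and $h\le\lambda$,
$$TW_T\le12h\sqrt{\lambda BT}+18h\lambda L+2K^2\sqrt{\lambda T}
=O\left(\lambda^2\sqrt{(\Gamma+K^4)T}+\lambda^{5/2}L^{3/2}\right).\tag{7}$$
Every completed epoch has $T\le n$. Summing (7) over the $O(\lambda)$ powers of two up to $n$ completes the proof. ∎

**Remark 2.** Since $\hat D\le2q$, we always have $B=O(KL)$. Using this in (7), together with $R_n\le Kn$, gives $R_n=\tilde O(\sqrt{(KL+K^4)n})$ at every horizon. So under our assumptions the guarantee is never worse than the problem-independent bound for TopRank by more than logarithmic factors.

We complement Theorem 1 with three lower bounds, proved in the appendix. The first shows that each part of the perimeter must be paid for.

**Theorem 2.** *Let $L\ge8K^2$, $n\ge KL$ and $x,y\in[L,KL]$. For every algorithm there is a problem satisfying Assumptions 1 and 2 with $\Gamma_{\rm pos}\le x$ and $\Gamma_{\rm item}\le y$ on which*
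$$R_n\ge\sqrt{(x+y)n}/600.$$

Suppose that $L\ge8K^4$, $n\ge L^2$ and $\gamma\in[2L,2KL]$. Then Theorems 1 and 2 show that the minimax regret over problems with perimeter at most $\gamma$ is $\tilde\Theta(\sqrt{\gamma n})$.

The second lower bound shows that a small perimeter may be of no use until the horizon is nearly quadratic in $L$.

**Theorem 3.** *Let $L\le n\le L^2/(128K^3)$. For every algorithm there is a problem satisfying Assumptions 1 and 2 with $\Gamma\le2L$ on which $R_n\ge\sqrt{KLn}/300$.*

Take $K=\lfloor L^\beta\rfloor$ for a small $\beta>0$, and the largest permitted $n$. The lower bound is then of order $L^{3/2}/K$, while the first term in Theorem 1 is $\tilde O(L^{3/2}/K^{3/2})$. Hence no algorithm can replace $L^{3/2}$ in Theorem 1 by a smaller power of $L$.

Finally, the improvement cannot be obtained from a sharper analysis of TopRank.

**Theorem 4.** *Let $L\ge2K$. For all sufficiently large $n$ there is a problem satisfying Assumptions 1 and 2 with $\Gamma\le L+K$ on which TopRank with $\delta=1/n$ has $R_n\ge\sqrt{KLn}/4$.*

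## 6 Conclusions

Dependence between clicks can reduce the regret of online ranking by a factor of $\sqrt K$, and the perimeter of the click table determines the minimax saving for large catalogues and long horizons. To obtain it, TwinRank places similar items in neighbouring positions and chains the comparisons along a tree.

Several questions remain. We do not know the best replacement for the term $K^4$, which comes mainly from insisting on an exact boundary between the head and the pool. Our bounds do not match at all horizons below $L^2$. The constants are large, and we have not evaluated the algorithm empirically. Chaining also relies on Assumption 1, and it is open whether a similar gain is possible in the full model of [1], where displayed items can affect each other.

## A Proofs of Theorems 2 and 3

All three constructions below share one argument. It borrows from the lower bound in [1] the division of items into groups and the truncation of each group's displays.

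Let $r\le K$ and $M\ge8$ be integers with $rM\le L$ and $M\le n$, and set $\Delta=\sqrt{M/n}/24$. Fix $r$ disjoint groups of $M$ items, and choose one *special* item in each group independently and uniformly. We consider random problems in which positions after $r$ receive no clicks. In the first $r$ positions, special items have click probability $1/2$ and all other items have click probability at most $1/2-\Delta$.

For a given group, list the displays of its items in the first $r$ positions chronologically, breaking ties by position. Let $V_i$ be the number of times item $i$ occurs among the first $n$ entries, or in the whole list if it is shorter. Let $E_i=\{V_i\le4n/M\}$.

**Lemma 6.** *Suppose that for each group there is a law $\mathbb P_0$ of the interaction such that every item $i$ of the group satisfies*
$$|\mathbb P(E_i\mid i\text{ is special})-\mathbb P_0(E_i)|\le1/4.\tag{8}$$
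*Then the regret averaged over the random problem is at least $r\sqrt{Mn}/192$.*

*Proof.* For group $g$, let $J_g$ be its special item. Let $S_g$ and $O_g$ count the displays in the first $r$ positions of $J_g$ and of the other members. The regret is at least $\Delta\sum_g\mathbb E[n-S_g]$, and also at least $\Delta\sum_g\mathbb E[O_g]$.

If the group's list has at most $n$ entries, then $S_g=V_{J_g}$. Otherwise $O_g\ge n-V_{J_g}$. Since $S_g\le n$, in both cases $n-S_g+O_g\ge n-V_{J_g}$. So the regret is at least
$$\frac\Delta2\sum_{g=1}^r\mathbb E[n-V_{J_g}].$$
Within a group $\sum_iV_i\le n$, so $E_i$ always holds for at least $3M/4$ of its items. Averaging (8) over $i$ gives $\mathbb P(E_{J_g})\ge1/2$. On this event $V_{J_g}\le n/2$. The regret is therefore at least $\Delta rn/8=r\sqrt{Mn}/192$. ∎

**Independent clicks.** Suppose that, given the list, the clicks are independent, and that nonspecial members of the groups have mean exactly $1/2-\Delta$. Let $\mathbb P_0$ be the law in which the group under consideration has no special item and the other groups are unchanged. Put $t_0=\lfloor4n/M\rfloor$.

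Draw the successive clicks of item $i$ in advance. The event $E_i$ is decided before click number $t_0+1$ is observed. So it depends only on the first $t_0$ draws and on independent randomness that has the same law in both problems. The relative entropy between Bernoulli laws with means $1/2-\Delta$ and $1/2$ is at most $4\Delta^2$. By Pinsker's inequality, the left side of (8) is at most
$$\sqrt{2t_0\Delta^2}\le\sqrt8/24\le1/8.\tag{9}$$

*Proof of Theorem 2.* We give one construction for each part of the perimeter. In both, $f$ is position-based, so Assumption 2 holds.

For the first, take $r=\lfloor x/L\rfloor$ and $M=\lfloor L/r\rfloor$. Let $Z_{ik}=X_iY_k$, with all factors independent. The $Y_k$ are fair bits for $k\le r$ and zero afterwards. Special items have $X_i=1$, and for all other items $X_i$ is Bernoulli with mean $1-2\Delta$. Then $\Gamma_{\rm pos}\le rL\le x$ and
$$\Gamma_{\rm item}\le L\cdot\frac r2\cdot4\Delta\le\frac{L}{12}\sqrt{\frac{rL}{n}}\le L\le y.$$
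A list uses each $X_i$ and each $Y_k$ at most once, so its clicks are independent. Since $r^2M\ge x/4$, Lemma 6 and (9) give regret at least $\sqrt{xn}/384$.

For the second, take $r=K$ and $M=\lfloor y/K^2\rfloor$. Let $Z_{ik}=X_i$ for $k\le K$, with the $X_i$ independent. Their means are $1/2$ for special items, $1/2-\Delta$ for the other members of the groups, and zero outside the groups. Then $\Gamma_{\rm pos}\le L\le x$. Listing the $KM$ grouped items first shows that $\Gamma_{\rm item}\le K^2M\le y$. Since $K^2M\ge y/2$, Lemma 6 and (9) give regret at least $\sqrt{yn}/384$.

The larger of the two bounds is at least $\sqrt{(x+y)n}/600$. ∎

*Proof of Theorem 3.* Take $r=K$ and $M=\lfloor L/K\rfloor\geq L/(2K)$. Before play begins, give each nonspecial item an independent uniform label in $[M]$. Each user draws an independent Bernoulli bit with mean $1/2-\Delta$ for each label, and an independent fair bit for each special item. For $k\le K$, let $Z_{ik}$ be the bit of item $i$ if it is special, and the bit of its label otherwise.

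Assumptions 1 and 2 hold for every choice of labels and special items. The hypothesis implies $L\ge128K^3$, so ordering the rows by label shows that
$$\Gamma\le L/2+K(M+K)\le2L.$$

To verify (8), let $\mathbb P_0$ be the law in which the group has no special item, averaged over the labels and the other special items. Fix $i$ in the group. Let $\mathbb P_0'$ differ from $\mathbb P_0$ only in that $i$ has a private bit with mean $1/2-\Delta$. The argument leading to (9) gives
$$|\mathbb P(E_i\mid i\text{ is special})-\mathbb P_0'(E_i)|\le1/8.$$

Now run the interaction under $\mathbb P_0'$ and draw an independent label for $i$. In a round where $i$ is displayed and no other displayed item has its label, the private bit can serve as the bit of that label. This couples $\mathbb P'_0$ with $\mathbb P_0$ until $i$ is first displayed together with an item of the same label.

During its first $t_0$ displays under $\mathbb P_0'$, item $i$ meets at most $Kt_0$ labels, and this set is independent of its own label. Hence
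$$|\mathbb P_0'(E_i)-\mathbb P_0(E_i)|\le\frac{Kt_0}{M}\le\frac{16K^3n}{L^2}\le\frac18.$$
So (8) holds, and Lemma 6 gives regret at least $K\sqrt{Mn}/192\ge\sqrt{KLn}/300$. ∎

## B Proof of Theorem 4

Let $\Delta=\sqrt{L/(Kn)}$, with $n$ large enough that $\Delta\le1/2$. Give $K$ items attractiveness $\alpha(i)=1/2+\Delta$ and the others $\alpha(i)=1/2$. Set $Z_{ik}=\mathbf 1\{\xi\le\alpha(i)\}$ for $k\le K$, with $\xi$ uniform. These are threshold users, so $\Gamma\le L+K$.

TopRank shows uniformly random lists until it adds its first edge. Until then, let $S_{tij}$ and $N_{tij}$ be the sums of $C_{ui}-C_{uj}$ and $|C_{ui}-C_{uj}|$ over $u\le t$. An edge is added only if, for some ordered pair,
$$N_{tij}>0\qquad\text{and}\qquad S_{tij}\ge\sqrt{2N_{tij}\log\big(c_0\,n\sqrt{N_{tij}}\big)},\tag{10}$$
where $c_0>2$ is a constant. It suffices to bound the probability of (10) when uniformly random lists are shown in all $n$ rounds.

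For a fixed pair, the differences $C_{ti}-C_{tj}$ are then i.i.d. Let $p_+$ and $p_-$ be the probabilities of $+1$ and $-1$. We have $|p_+-p_-|\le\Delta K/L$. Counting only the rounds in which exactly one of the two items is visible gives $p_++p_-\ge K/(2L)$.

Let $\mathbb Q$ be the i.i.d. law in which both signs have probability $(p_++p_-)/2$. The $\chi^2$-divergence for one round is
$$\frac{(p_+-p_-)^2}{p_++p_-}\le\frac{2\Delta^2K}{L}=\frac2n.$$
So the likelihood ratio for $n$ rounds has second moment at most $e^2$ under $\mathbb Q$. By Cauchy–Schwarz, $\mathbb P(E)\le e\sqrt{\mathbb Q(E)}$ for every event $E$ determined by this sequence.

Under $\mathbb Q$ the nonzero terms are fair signs. Hoeffding's inequality and a union bound over the value of $N_{tij}$ show that (10) occurs with $\mathbb Q$-probability at most
$$\sum_{N=1}^n\frac1{c_0n\sqrt N}\le n^{-1/2}.$$
Hence TopRank adds an edge with probability at most $eL^2n^{-1/4}$, which is at most $1/2$ for large $n$. A uniformly random list has expected regret $K\Delta(1-K/L)\ge K\Delta/2$. Therefore $R_n\ge nK\Delta/4=\sqrt{KLn}/4$. ∎
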